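# The Tail Index of Temporal-Differential Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bian and Jiang (2020) introduced continuous-time temporal-differential (CT-TD) learning, with an error bound that is exponential in the inverse of the failure probability $\delta$. We determine how far this dependence can be improved at a fixed time, for elliptic diffusions in $\mathbb R^n$, $n\ge2$, and polynomial features of degree $d\ge2$. With quadratic features, the weights have no mean at any positive time, whatever the step size. For $d\ge3$, every moment of order above an explicit constant $p_n$ is infinite, where $p_2=\frac2\pi\arctan\pi$ and $p_n=0$ exactly when $n\ge9$. An example attains $p_n$ in every dimension. For $n\ge9$, it also shows that the optimal dependence on the confidence level is $\exp(\Theta(\log^{d-1}(1/\delta)))$.

## 1 Introduction

CT-TD learning (Bian and Jiang, 2020, Algorithm 2) updates the weights of a linear value approximation through a stochastic differential equation driven by the observed features. Theorem 3 of that paper states almost sure convergence and a finite-time error bound. At failure probability $\delta$, the bound contains a factor exponential in $1/\delta$. One might blame this factor on the proof, since any moment bound would replace it by a power of $1/\delta$. A moment bound also looks plausible: with Gaussian data and polynomial features, every time discretization of the algorithm has moments of all orders.

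We show that the algorithm itself has heavy tails. On the linear-quadratic benchmark of Bian and Jiang, and on every elliptic problem like it, the weights have infinite mean at every positive time. With cubic features in nine or more dimensions, they have no moment of any positive order, so no bound polynomial in $1/\delta$ holds. Smaller steps, heavier discounting and faster mixing do not change these conclusions. We complement the lower bounds with matching upper bounds. We also show that continuous-time least squares policy evaluation (CT-LSPE), the other algorithm of Bian and Jiang, has all moments on the same problems.

## 2 Related Works

The closest results concern stochastic approximation in discrete time. Srikant and Ying (2019) show that high steady-state moments can be infinite under a constant step size. Durmus et al. (2021) and Borkar et al. (2025) prove moment bounds under Markovian noise, and give scalar examples whose moments are unbounded over time. Chen et al. (2025) and Agrawal et al. (2026) prove concentration bounds with accompanying impossibility results, including tails heavier than any Weibull law. In their counterexamples with light-tailed data, each iterate has all moments, and the obstruction builds up as time grows. Here moments are infinite at every positive time, and the threshold stays below one as the step size vanishes.

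In continuous time, Jia and Zhou (2022) derive TD methods from martingale conditions. Kobeissi and Bach (2022) show that the variance of the rescaled temporal difference diverges as the sampling period vanishes, and obtain mean-square rates for independent samples on a torus. Mou (2025) analyzes least-squares TD for elliptic diffusions with bounded features. We know of no earlier determination of the moments of CT-TD with unbounded features.

The proofs borrow several classical ideas:

- moment Lyapunov exponents (Arnold, 1984);
- perturbed test functions (Papanicolaou et al., 1977);
- the Cauchy process as a boundary trace of Brownian motion (Spitzer, 1958);
- the control argument behind the support theorem (Stroock and Varadhan, 1972).

Moment explosion in finite time is also known in volatility models (Andersen and Piterbarg, 2007).

## 3 Problem Formulation

We write $|\cdot|$ for the Euclidean norm and the operator norm. The environment is the diffusion
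$$dx_t=b(x_t)dt+\Sigma\,dw_t,\qquad x_t\in\mathbb R^n,\quad n\ge2,$$
with generator $\mathcal A$. Let $r$ be the running reward, $\gamma>0$ the discount rate, and $\mathcal T=\mathcal A-\gamma$. Given features $\phi:\mathbb R^n\to\mathbb R^N$, write $\phi_t=\phi(x_t)$ and $r_t=r(x_t)$. CT-TD estimates the value function by $V_t=c_t^T\phi$, where $c_t$ solves the Itô equation
$$dc_t=\alpha_t\phi_t\left(c_t^Td\phi_t-\gamma c_t^T\phi_tdt+r_tdt\right).\tag{1}$$
The initial values $x_0$ and $c_0$ are deterministic. The step size $\alpha$ is any positive deterministic $C^1$ function. We fix $T>0$ and denote the minimum and maximum of $\alpha$ on $[0,T]$ by $\underline\alpha$ and $\overline\alpha$.

**Assumption 1 (Ellipticity).** The drift $b$ is globally Lipschitz and $\Sigma\Sigma^T$ is positive definite.

**Assumption 2 (Polynomial features).** The map $\phi$ is polynomial of degree $d\ge2$. The Jacobian of its degree-$d$ part $\bar\phi$ has rank $n$ at every $x\ne0$. The reward is measurable and $|r(x)|/(1+|x|)^d$ is bounded.

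**Assumption 3 (Nontrivial task).** If $V_0$ is constant, then $r$ is not almost everywhere equal to $\gamma V_0$.

Every basis of the polynomials of degree at most $d$ satisfies the rank condition. Assumption 3 excludes only a case in which $c_t$ never moves. All three assumptions are in force throughout.

We study the tail index and the quantiles of the weights:
$$p^*(T)=\sup\{p\ge0:\mathbb E|c_T|^p<\infty\},\qquad Q_T(\delta)=\inf\{u:\mathbb P(|c_T|>u)\le\delta\}.$$
For linearly independent features, every norm of $V_T$ has the same tail index. A bound $Q_T(\delta)=O(\delta^{-\kappa})$ forces $p^*(T)\ge1/\kappa$.

## 4 Moment Explosion in Continuous Time

Define
$$K_n(p)=\frac{\Gamma\left(\frac{n-1+p}2\right)\Gamma\left(\frac{1-p}2\right)}{\Gamma\left(\frac{n-2+p}2\right)\Gamma\left(\frac{2-p}2\right)},\qquad p_n=\inf\{p\in(0,1):K_n(p)>\pi\}.$$
Since $\Gamma(x+\frac12)/\Gamma(x)$ is increasing, $K_n(p)$ increases in both $n$ and $p$. Moreover,
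$$K_2(p)=\tan\frac{\pi p}2,\qquad K_8(0)=\frac{15\pi}{16}<\pi<\frac{16}5=K_9(0).$$
Hence $p_2=\frac2\pi\arctan\pi$, and $p_n=0$ if and only if $n\ge9$. Rounded values are as follows.

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | $\ge9$ |
|---|---|---|---|---|---|---|---|---|
| $p_n$ | 0.80 | 0.65 | 0.52 | 0.41 | 0.29 | 0.18 | 0.08 | 0 |

**Theorem 1.** *The following hold for every $T>0$ and every step size.*

*(i) If $d\ge3$, then $p^*(T)\le p_n$. In particular, for $n\ge9$, $\mathbb E|c_T|^p=\infty$ for all $p>0$.*

*(ii) If $d=2$, then*
$$p^*(T)\le1-\min\left\{\tfrac1{10},\ C^{-1}\underline\alpha\min(1,T^2)\right\},$$
*where $C$ depends only on $b$, $\Sigma$ and $\phi$. In particular, $\mathbb E|c_T|=\infty$.*

The proof is in Appendix B.1.

The following heuristic explains the constants. Suppose the state stays at a large distance $R$ from the origin. The component of $c_t$ along $\phi_t$ then fluctuates rapidly and has a Cauchy equilibrium. Its rare large excursions kick the tangential gradient $\zeta\in\mathbb R^{n-1}$ of $V_t$. In the isotropic case, on a clock $\tau$ running at speed of order $\alpha R^{2d-2}$, the effective equation is
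$$d\zeta=-\zeta\,d\tau+\pi^{-1}|\zeta|\,dZ,$$
where $Z$ is a Cauchy process. The $p$-th moment of $\zeta$ grows at rate $p(K_n(p)/\pi-1)$. Staying at distance $R$ has probability $\exp(-O(R^2))$. For $d\ge3$, any positive growth rate outweighs this cost. For $d=2$, the growth wins when $p$ is close to one.

## 5 Sharpness of the Lower Bounds

### 5.1 General upper bounds

**Theorem 2.** *(i) There is a constant $C$, independent of $\delta$, such that*
$$Q_T(\delta)\le\exp\left(C\log^{d-1}(1/\delta)\right),\qquad 0<\delta\le1/2.$$

*(ii) If $d=2$ and $b(x)=Ax$ with $A$ Hurwitz, then $p^*(T)\ge1-C\overline\alpha$, where $C$ depends only on $A$, $\Sigma$ and $\phi$.*

The proof is in Appendix B.2.

Part (i) improves the exponential dependence on $1/\delta$ to a quasi-polynomial one at each fixed time. For stable linear systems with quadratic features and a small constant step size $\alpha$, Theorems 1(ii) and 2(ii) give $p^*(T)=1-\Theta(\alpha)$.

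### 5.2 An extremal example

**Theorem 3.** *Let $d\ge3$ be odd, $\Sigma=I$, and $\phi(x)=(1+|x|^2)^{(d-1)/2}x$. For every drift, step size and $T>0$,*
$$p^*(T)=p_n.$$
*If $n\ge9$, then $\log Q_T(\delta)=\Theta(\log^{d-1}(1/\delta))$ as $\delta\to0$.*

The proof is in Appendix B.3.

Thus the constants $p_n$, the critical dimension nine, and the exponent in Theorem 2(i) cannot be improved in general. This remains so when the environment is the standard Ornstein–Uhlenbeck process.

### 5.3 Least squares and sampled learning

With regularization $\rho_0>0$, CT-LSPE (Bian and Jiang, 2020, Algorithm 1) is
$$G_t\dot c_t=A_tc_t+\int_0^t\phi_sr_sds,$$
where
$$G_t=\rho_0I+\int_0^t\phi_s\phi_s^Tds,\qquad A_t=\int_0^t\phi_s(d\phi_s-\gamma\phi_sds)^T.$$
On the grid $t_k=k\Delta t$, with $T/\Delta t$ an integer, sampled TD(0) is
$$c^{\Delta t}_{t_{k+1}}=c^{\Delta t}_{t_k}+\alpha_{t_k}\phi_{t_k}\Big(\big(\phi_{t_{k+1}}-(1+\gamma\Delta t)\phi_{t_k}\big)^Tc^{\Delta t}_{t_k}+\int_{t_k}^{t_{k+1}}r_sds\Big).$$

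**Theorem 4.** *At time $T$, the weights of both algorithms have moments of all orders. However, for every $p>p^*(T)$, we have $\mathbb E|c_T^{\Delta t}|^p\to\infty$ as $\Delta t\to0$.*

The proof is in Appendix B.4.

Consequently, no bound on the mean or mean-square error of sampled TD(0) is uniform in the sampling period.

## 6 The ARMA(2,1) Benchmark

The first experiment of Bian and Jiang (2020) uses $b(x)=Ax$ with
$$A=\begin{bmatrix}0&1\\-1&-1\end{bmatrix},\quad\Sigma\Sigma^T=\begin{bmatrix}1&0\\0&2\end{bmatrix},\quad\phi=(1,x_1,x_2,x_1^2,x_1x_2,x_2^2)^T,\quad\alpha_t=\frac{0.7}{1+t}.$$
Its three costs are nonconstant and grow at most quadratically, so Assumptions 1–3 hold for every $c_0$. The authors observe that CT-TD gives more dispersed weights than CT-LSPE.

By Theorems 1 and 4, the two algorithms differ qualitatively here. At any fixed positive time, the average of $|c_T|$ over independent CT-TD runs tends to infinity with the number of runs. For CT-LSPE, every empirical moment converges. The responsible events are rare, so this is compatible with almost sure convergence of CT-TD, and a small simulation need not reveal it.

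## 7 Conclusions

For elliptic diffusions and nondegenerate polynomial features of degree at least two, the guarantees for CT-TD cannot be strengthened to bounds in expectation. From degree three and dimension nine on, they cannot even be made polynomial in $1/\delta$.

Three questions remain open. We have not decided whether the moment of order exactly $p_n>0$ is finite in Theorem 3. We have not shown that a full polynomial basis attains $p_n$ when $n\le8$. Finally, our upper bounds do not describe how the quantiles decay as $T\to\infty$.

## Appendix A. Review and Notation

### A.1 Harmonic extension of a power

Let $p\in(0,1)$. When $n\ge9$, we also allow $p\in(-1,0)$. Let $h_p(q,\zeta)$ be the Poisson integral of $|\zeta|^p$ in the half-space $q\ge0$, $\zeta\in\mathbb R^{n-1}$. It is harmonic and homogeneous of degree $p$. Away from the origin, it is positive and smooth up to the boundary.

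Put $u=(q^2+|\zeta|^2)^{1/2}$. Separation of variables shows that $h_p$ is a multiple of
$$u^p\,{}_2F_1\left(-\tfrac p2,\tfrac{n-2+p}2;\tfrac{n-1}2;|\zeta|^2/u^2\right).$$
The connection formula at argument one (Abramowitz and Stegun, 1964, 15.3.6) gives the classical identities
$$h_p(0,\zeta)=|\zeta|^p,\qquad\partial_qh_p(0,\zeta)=pK_n(p)|\zeta|^{p-1}.\tag{2}$$
Since $h_p$ depends on $\zeta$ only through $|\zeta|$, we extend it to $\zeta\in\mathbb R^n$. For a unit vector $\ell$ and $P=I-\ell\ell^T$, harmonicity reads
$$\partial_q^2h_p+\operatorname{tr}(P\nabla_\zeta^2h_p)=0\qquad\text{when }\ell^T\zeta=0.\tag{3}$$

### A.2 Coordinates at distant states

Replacing $x$ by $(\Sigma\Sigma^T)^{-1/2}x$ preserves the assumptions and the process $c_t$, so we take $\Sigma=I$. Append a coordinate equal to $1$ to $c$, and a coordinate equal to $0$ to $\phi$. Let $J$ be the Jacobian of $\phi$, and let $f$ be $\mathcal T\phi$ with its last coordinate replaced by $r$. Then (1) becomes homogeneous:
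$$dc=\alpha\phi\,(c^TJ\,dw+c^Tf\,dt),\qquad\sup_x|f(x)|/(1+|x|)^d<\infty.\tag{4}$$

For large $R=|x|$, define
$$\rho=|\phi|,\quad e=\frac\phi\rho,\quad\ell=\frac{\nabla\rho}{|\nabla\rho|},\quad M=\frac{\rho\,\partial_xe}{|\nabla\rho|},\quad\epsilon=\frac1{\alpha\rho^2},\quad\Theta=\alpha\rho|\nabla\rho|.$$
Then $J=|\nabla\rho|(e\ell^T+M)$ and $M^Te=0$. By Assumption 2 and Euler's identity, $\rho/R^d$, $|\nabla\rho|/R^{d-1}$, $e$, $\ell$ and $M$ are smooth functions of $(x/R,1/R)$ up to $1/R=0$, and the first two are positive there. In particular,
$$\epsilon\asymp R^{-2d},\qquad\Theta\asymp R^{2d-1},\qquad\Theta^2\epsilon=\alpha|\nabla\rho|^2.$$

Let $\ell_0$ maximize $|\bar\phi|$ on the unit sphere. The gradient of $|\bar\phi|$ is radial there, so $\ell(R\ell_0)\to\ell_0$. Put $M_0=\lim_{R\to\infty}M(R\ell_0)$. Euler's identity and the rank condition give $\ker M_0=\mathbb R\ell_0$. Let $\sigma$ be the smallest positive eigenvalue of $M_0^TM_0$.

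Decompose the weights by
$$a=e^Tc,\quad z=c-ae,\quad y=\epsilon a,\quad s=M^Tz,\quad m=(y^2+|z|^2)^{1/2}.$$
For a parameter $\theta\in(0,1]$ and $\nu=1/(8d)$, set
$$\omega=\epsilon(y^2+|s|^2+\theta^2|z|^2)^{1/2},\qquad q=\omega+\frac2\pi\int_0^y\arctan\frac t\omega\,dt,\qquad v=q^{1+\nu}m^{-\nu}.$$
The function $q$ is a smoothed version of $|y|$, and $v$ will absorb error terms.

Write $dF=\mathcal LF\,dt+\mathcal DF\,dw$ for a function $F(t,x,c)$. For a vector $k$ with $|k|\le R^{2d-3/2}$, put
$$DF=\Theta^{-1}\mathcal DF,\qquad LF=\Theta^{-2}(\mathcal LF+\mathcal DF\,k).$$
The pair $(D,L)$ obeys Itô's chain rule. For a positive function $\Psi(t,x)$,
$$\mathcal L(\Psi F)=\Psi\,\Theta^2LF+F\,\mathcal L\Psi\qquad\text{with }k=\nabla\log\Psi.\tag{5}$$

**Conventions.** The constants in $C$ and $O(\cdot)$ depend only on $b$ and $\phi$, and $C_p$ may also depend on $p$. The constants in $C'$ and $O'(\cdot)$, the rate in $o(\cdot)$, and the meaning of "$R$ large" may depend on all fixed parameters, including $\alpha$, $T$ and $\theta$. Estimates hold for $R$ large, uniformly in $t\le T$, $c\ne0$ and $k$.

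The definitions give
$$\begin{gathered}(|y|+\omega)/C\le q\le|y|+\omega,\qquad\epsilon\max(|s|,\theta m)\le\omega\le\min(q,C\epsilon m),\\\epsilon|c|=O'(q),\qquad q=|y|+O'(\epsilon m\log R).\end{gathered}\tag{6}$$
Since $(q/m)^\nu\ge(\theta\epsilon)^\nu\asymp R^{-1/4}$, we also have
$$R^{-1/2}q\log R=o(v).\tag{7}$$
In particular, $\epsilon q\log R$ and $R^{-1/2}\epsilon m$ are $o(v)$.

## Appendix B. Proofs of Theorems

The proofs use Lemmas 5–8, which are proved independently in Appendix C.

### B.1 Proof of Theorem 1

Fix $p\in(p_n,1)$ and put $\lambda=p\sigma(K_n(p)/\pi-1)>0$.

*Step 1: a function that grows near a ray.* Work in the region $|x/R-\ell_0|\le4R^{-1/2}$. Let $\Lambda$ be the pseudoinverse of $M_0$, and let $\zeta=\Lambda z$. Then
$$\Lambda M_0=I-\ell_0\ell_0^T,\qquad\ell_0^T\zeta=0,\qquad s=M_0^TM_0\zeta+O(R^{-1/2}m).$$
For small $\eta>0$, take $\theta=\eta^{1+1/p}$ and take $W$ from Lemma 6. Set
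$$h=h_p(q,\zeta),\qquad S=W^p,\qquad F=h-\eta S.$$

On $\{F>0\}$ we have $\eta m^p\le C_pu^p$. There, $m=O'(u)$, $\theta m\le C_p\eta u$ and $\omega\le C_p\epsilon u$. Hence Lemma 7 applies. Use $s^T\zeta\le|s||\zeta|$, $|s|\ge\sigma|\zeta|-O(R^{-1/2}m)$ and $|\zeta|^2=u^2-q^2$ to obtain
$$Lh\ge(\lambda-C_p\eta)\epsilon h-o(vm^{p-1}).$$
Since $u\le Cm$, Lemma 6 gives $LS\le C_p\epsilon h-vm^{p-1}/C_p$ on the same set. For $\eta$ small enough, therefore,
$$LF\ge\tfrac12\lambda\epsilon F\qquad\text{on }\{F>0\}.\tag{8}$$
We also take $\eta$ so small that $h\ge5\eta S$ whenever $|y|\ge|z|$.

*Step 2: moving along the ray.* Lemma 8 provides a time $t_1\le T/2$, a radius $R_1$ as large as we wish, and an event $E$ of positive probability, determined at time $t_1$, on which
$$|x_{t_1}-R_1\ell_0|<1,\qquad|y_{t_1}|>|z_{t_1}|.$$
Shrink $E$ so that $c_{t_1}$ is bounded on it.

Given $R_*>R_1$, let $\bar R_t$ start at $R_1$ at time $t_1$, increase at speed $\min(\bar R_t^{3/2},8R_*/T)$ until it reaches $R_*$, and then remain constant. The trip takes at most $2R_1^{-1/2}+T/8\le T/4$, and
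$$\int_{t_1}^t\dot{\bar R}_s^2\,ds\le\min\big(\bar R_t^{5/2},\,8R_*^2/T\big).\tag{9}$$

Put $\xi=x-\bar R_t\ell_0$, $U=|\xi|^{4d}$ and $\Psi=\exp(-U)$. For $|\xi|\le\bar R_t^{1/2}$,
$$\frac{\mathcal L\Psi}\Psi\ge\tfrac14|\nabla U|^2-\tfrac12\Delta U-|b-\dot{\bar R}_t\ell_0|^2\ge-C_1\bar R_t^2-2\dot{\bar R}_t^2.$$
Here $C_1$ depends only on $b$ and $\phi$. Enlarge it so that $\frac12|\nabla\rho|^2\ge\bar R_t^{2d-2}/C_1$ in this region. Lemma 6 with $k=0$ gives $\mathcal LS\le\lambda_t^+S$ there, where $\lambda_t^+=C'\bar R_t^{2d-2}$. Define
$$\lambda_t^-=\frac{\lambda\underline\alpha}{C_1}\bar R_t^{2d-2}-C_1\bar R_t^2-2\dot{\bar R}_t^2,\qquad\beta_t=\eta\exp\int_{t_1}^t(\lambda_s^--\lambda_s^+)ds,$$
and let $Y=\Psi F-\beta_tS$.

On $E$, we have $Y_{t_1}\ge(4\exp(-1)-1)\eta S>0$. Let $\tau$ be the first time after $t_1$ at which $Y=0$ or $|\xi|=\bar R_t^{1/2}$. Up to time $\tau\wedge T$, we have $\Psi\ge\beta_tS/h\ge\beta_t/C_p$. By (9), this gives
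$$U\le C'\bar R_t^{2d-3/2},$$
with $C'$ independent of $R_1$ and $R_*$. For $R_1$ large, it follows that $|\xi|<\bar R_t^{1/2}$, so $Y_\tau=0$ whenever $\tau\le T$. It also follows that
$$|\nabla U|=4d\,U^{1-1/(4d)}\le R^{2d-3/2}.$$
Thus $k=-\nabla U$ is admissible. Before $\tau$, (5) and (8) give
$$\mathcal LY\ge\lambda_t^-\Psi F-(\dot\beta_t+\lambda_t^+\beta_t)S=\lambda_t^-Y.$$

*Step 3: conclusion.* For fixed $R_*$, the coefficients of (4) are bounded before $\tau$. Hence $Y_t\exp(-\int_{t_1}^t\lambda_s^-ds)$, stopped at $\tau$, is a true submartingale on $E$. Since $Y\le h\le C_p|c|^p$,
$$C_p\,\mathbb E|c_T|^p\ge\mathbb E[1_EY_{t_1}]\exp\left(\frac{\lambda\underline\alpha T}{4C_1}R_*^{2d-2}-\Big(C_1T+\frac{16}T\Big)R_*^2\right).$$
The prefactor is positive and independent of $R_*$. Letting $R_*\to\infty$ proves (i).

For $d=2$, take $p\ge9/10$. Then $K_n(p)\ge\tan(\pi p/2)>2\pi$, so $\lambda\ge1/(C(1-p))$. The coefficient of $R_*^2$ is therefore positive when $1-p<\underline\alpha\min(1,T^2)/C$. This proves (ii). ∎

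### B.2 Proof of Theorem 2

Take $\theta=1$ and $p\in(0,1)$. Let $\psi(x)\in[0,1]$ be smooth, equal to zero on a large ball and to one outside a larger ball. Put $\tilde S=\psi W^p+(1-\psi)|c|^p$. Use Lemma 6 for large $R$, and homogeneity in $c$ for bounded $R$. For $|k|\le C|x|$, this gives
$$\mathcal L\tilde S+\mathcal D\tilde S\,k\le\Big(\frac{C\overline\alpha}{1-p}|x|^{2d-2}+C'\Big)\tilde S,\qquad|c|^p\le C'(1+|x|)^{2dp}\tilde S.\tag{10}$$

For (i), take $p=1/2$ and $k=0$. Then $\tilde S_t\exp(-C'\int_0^t(1+|x_s|^{2d-2})ds)$ is a positive supermartingale. By Markov's inequality, its terminal value is at most $C'/\delta$ with probability at least $1-\delta/2$. Gronwall's inequality and Gaussian tails give $\sup_{t\le T}|x_t|^2\le C'\log(1/\delta)$ with probability at least $1-\delta/2$. These two bounds and (10) prove (i).

For (ii), a small multiple $Z$ of a Lyapunov matrix for $A$ satisfies $Z>0$ and $A^TZ+ZA+2Z^2\le-I/C$. Thus $\Psi=\exp(x^TZx)$ obeys $\mathcal L\Psi\le(C-|x|^2/C)\Psi$. Apply (10) with $k=2Zx$. It gives $\mathcal L(\Psi\tilde S)\le C'\Psi\tilde S$ whenever $1-p\ge C\overline\alpha$, and hence $\mathbb E\tilde S_T<\infty$. Since $x_T$ has all moments, Hölder's inequality gives $\mathbb E|c_T|^{p'}<\infty$ for all $p'<p$. ∎

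### B.3 Proof of Theorem 3

For these features, $\ell=x/R$. Apart from its appended zero row, $M=(1/d+O(R^{-2}))P$, with a scalar factor. Take $\Lambda=d\,[I\ \ 0]$ and $\zeta=\Lambda z$. Then $\ell^T\zeta=0$ and $s=(d^{-2}+O(R^{-2}))\zeta$. The appended coordinate of $c$ equals one, so $m^2=y^2+|\zeta|^2/d^2+1$. Hence $m\le Cu$ on $\{u\ge1\}$, and Lemma 7 applies there.

If $n\le8$, choose any $p\in(0,p_n)$. If $n\ge9$, choose $p<0$ so close to zero that $K_n(p)>\pi$. In both cases,
$$3\lambda:=pd^{-2}(1-K_n(p)/\pi)>0.$$
Put $h=h_p(q,\zeta)$ and $G=h+\theta W^p/p$. On $\{u\ge1\}$, Lemmas 6 and 7 give $LG\le(-3\lambda+C_p\theta)\epsilon h$. For small $\theta$, therefore,
$$h/2\le G\le2h,\qquad LG\le-\lambda\epsilon G\qquad\text{on }\{u\ge1\}.\tag{11}$$

*The case $n\le8$.* Take $k=0$. On $\{u<1\}$, we have $1\le m\le C$ and $u\ge\theta\epsilon$. Thus $\mathcal LG$ is bounded there by a power of $R$. With $\psi$ as in B.2, the function $\tilde G=\psi G+(1-\psi)|c|^p$ satisfies
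$$\mathcal L\tilde G\le C'\tilde G+C'(1+|x|)^{C'},\qquad|c|^p\le C'(1+|x|)^{2dp}\tilde G.$$
Localization, Gronwall's inequality and Fatou's lemma give $\mathbb E\tilde G_T<\infty$. Hölder's inequality gives $p^*(T)\ge p$. Together with Theorem 1, this proves $p^*(T)=p_n$.

*The case $n\ge9$.* Theorem 1 gives $p^*(T)=0$, and Theorem 2 bounds the quantiles from above. For the lower bound, start at time $t_1$ on the event of Lemma 8, with $H$ large. There, $u\ge|y|/C\ge H/C$.

Use $\bar R_t$ and $\xi$ from B.1. Let $\tau$ be the first time at which $u=1$ or $|\xi|=R_1/2$. Define $\mathbb Q$ by giving $w$ the bounded drift $k=\dot{\bar R}_t\ell_0-b(x_t)$ on $[t_1,\tau\wedge T]$. This $k$ is admissible, and $\xi$ is a $\mathbb Q$-Brownian motion until $\tau$.

By (11), the process
$$G_t\exp\Big(\lambda\int_{t_1}^t\alpha_s|\nabla\rho(x_s)|^2ds\Big),$$
stopped at $\tau$, is a positive $\mathbb Q$-supermartingale. It starts below $C_pH^p$, which tends to zero as $H\to\infty$. When $u=1$, it is at least $1/C_p$. Apply the maximal inequality to this process and to $\xi$. For a fixed large $H$, with conditional $\mathbb Q$-probability at least $1/2$,
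$$\tau>T\qquad\text{and}\qquad G_T\le\exp(-R_*^{2d-2}/C').$$
Since $p<0$, this implies $|c_T|\ge\exp(R_*^{2d-2}/C')$ for large $R_*$.

By (9), $\int|k|^2dt\le C'R_*^2$, so the density $d\mathbb Q/d\mathbb P$ has second moment at most $\exp(C'R_*^2)$. The Cauchy–Schwarz inequality now gives, for all large $R_*$,
$$\mathbb P\left(|c_T|\ge\exp(R_*^{2d-2}/C')\right)\ge\exp(-C'R_*^2).$$
Take $R_*^2$ to be a small multiple of $\log(1/\delta)$. ∎

### B.4 Proof of Theorem 4

For CT-LSPE, we use a log-determinant potential, as in Lai and Wei (1982). Itô's formula gives $A_t+A_t^T\le\phi_t\phi_t^T$. Put $\mathcal E_t=c_t^TG_tc_t$. By the Cauchy–Schwarz inequality,
$$\dot{\mathcal E}_t\le2(\phi_t^Tc_t)^2+2\int_0^t(c_t^T\phi_s)r_sds\le2\mathcal E_t\frac d{dt}\log\det G_t+2\Big(\mathcal E_t\int_0^tr_s^2ds\Big)^{1/2}.$$
Therefore
$$|c_T|\le\frac{\det G_T}{\det G_0}\left(|c_0|+T\Big(\rho_0^{-1}\int_0^Tr_s^2ds\Big)^{1/2}\right).$$
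This is bounded by a polynomial in $\sup_{t\le T}|x_t|$, which has all moments. The same kind of bound holds for $c_T^{\Delta t}$ at fixed $\Delta t$.

Sampled TD(0) is the Euler scheme for (1), driven by the semimartingales $t$, $\phi_t$ and $\int_0^tr_sds$. Euler schemes for semimartingale equations with locally Lipschitz coefficients of linear growth converge in probability (Jacod and Protter, 1998, Theorem 3.1). Stopping $x_t$ on leaving a large ball reduces our case to this one. Hence $c_T^{\Delta t}\to c_T$ in probability, and Fatou's lemma gives the last claim. ∎

## Appendix C. Technical Lemmas

**Lemma 5.** *We have $D\omega,L\omega=O'(\epsilon q)$, and*
$$\begin{aligned}Dy&=(y\ell+\epsilon s)^T+O(\epsilon q),&Ly&=O'(R^{-1/2}q),\\Dz&=-yM-\epsilon es^T,&Lz&=-M(y\ell+\epsilon s)+O'(R^{-1/2}q),\\Dq&=|y|\ell^T+O(\omega)+O'(\epsilon q\log R),&Lq&=\frac\omega\pi\,\frac{|y\ell+\epsilon s|^2}{y^2+\omega^2}+O'(R^{-1/2}q).\end{aligned}$$

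*Proof.* Suppose $g(t,x)$ satisfies $|\partial_tg|+R|\nabla g|+R^2|\nabla^2g|=O'(g_0)$. The bound on $k$ then gives $Dg=O'(\epsilon g_0)$ and $Lg=O'(R^{-1/2}\epsilon g_0)$. This applies to $e$, $\ell$ and $M$ with $g_0=1$, and to $\epsilon$ with $g_0=\epsilon$.

Direct differentiation and (4) give
$$De=\epsilon M,\qquad D\epsilon=-2\epsilon^2\ell^T,\qquad Dc=e(a\ell+s)^T,\qquad Lc=e\lambda_0,$$
where $\lambda_0=O'(R^{-1/2}|c|)$. Because $M^Te=0$,
$$Da=(a\ell+(1+\epsilon)s)^T,\qquad La=\lambda_0+c^TLe.$$
The product rule yields the stated $Dz$, together with
$$\begin{aligned}Dy&=\big((1-2\epsilon)y\ell+\epsilon(1+\epsilon)s\big)^T,\\Ly&=\epsilon La+aL\epsilon+D\epsilon\,Da^T,\\Lz&=-e\,c^TLe-aLe-M\big(y\ell+\epsilon(1+\epsilon)s\big).\end{aligned}$$
Since $\epsilon|c|=O'(q)$, the claims about $y$ and $z$ follow.

They imply that $D$ and $L$ of the vector $(y,s,\theta z)$ are $O'(q)$. Its norm is at least $\theta m$, so $D$ and $L$ of that norm are also $O'(q)$. This gives the claim about $\omega$.

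As a function of $(y,\omega)$, $q$ has derivatives
$$q_y=\frac2\pi\arctan\frac y\omega,\qquad q_{yy}=\frac{2\omega}{\pi(y^2+\omega^2)},\qquad q_\omega=1-\frac1\pi\log\Big(1+\frac{y^2}{\omega^2}\Big).$$
Thus $yq_y=|y|+O(\omega)$, $q_{y\omega}=O(1/q)$ and $q_{\omega\omega}=O(1/\omega)$. Since $|y|\le\omega/\epsilon$, we also have $q_\omega=O'(\log R)$ and $\epsilon q=O(\omega)$. Every chain-rule term containing $D\omega$ or $L\omega$ is therefore $O'(\epsilon q\log R)$. The remaining terms give the stated $Dq$ and $Lq$. ∎

**Lemma 6.** *Let $0<|p|<1$. There is a function $W(t,x,c)$, positively homogeneous of degree one in $c$, such that*
$$\frac{1-p}Cm\le W\le Cm,\qquad L(W^p/p)\le W^{p-1}\Big(C\omega-\frac{1-p}Cv\Big).$$

*Proof.* Write $\chi=s^T\ell/m$ and $\mathrm{lg}=1+|\log(q/m)|=O'(\log R)$. By Lemma 5, $Dm,Lm=O(q)$. More precisely,
$$Lm=-\chi y+O(\omega+q^2/m)+o(v).\tag{12}$$

We cancel the first term using
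$$j=y\log\frac{y^2+\omega^2}{m^2}.$$
As a function of $(y,\omega,m)$, it satisfies
$$j_y=O(\mathrm{lg}),\qquad\tfrac12j_{yy}=\frac{y(y^2+3\omega^2)}{(y^2+\omega^2)^2},\qquad\tfrac12y^2j_{yy}=y+O(\omega).$$
Also $|Dy|^2=y^2+O(q\omega)$. Since $j_\omega=O(1)$ and $j_{y\omega},j_{\omega\omega}=O(1/q)$, the terms of $Lj$ involving $\omega$ are $o(v)$. Since $j_m=-2y/m$, those involving $m$ are $O(q^2/m)$. Hence
$$j,Dj=O(q\,\mathrm{lg}),\qquad Lj=y+O(\omega+q^2/m)+o(v).$$
As $\chi=O(1)$ and $D\chi,L\chi=O(q/m)+O'(\epsilon)$,
$$L(\chi j)=\chi y+O(\omega+q^2\,\mathrm{lg}/m)+o(v).\tag{13}$$

Lemma 5 also gives $-o(v)\le Lq\le C\omega+o(v)$ and $|Dq|\ge q/2-C\omega$. In particular, $|Dq|^2\ge q^2/4-Cq\omega$. Applying the chain rule to $v=q^{1+\nu}m^{-\nu}$ gives
$$Lv\ge\frac\nu9v-C\omega-Cq^2/m.\tag{14}$$

Put $B=m+\chi j-v$. Then $|B-m|+|DB|\le Cq\,\mathrm{lg}$, which implies $B\ge m/2-Cq$. The ratio $q^2\,\mathrm{lg}/(mv)$ tends to zero with $q/m$. By (12)–(14), there is therefore $\delta_0>0$, depending only on $b$ and $\phi$, such that
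$$LB\le C\omega-\frac\nu{20}v+Cm\,1_{\{q>\delta_0m\}}.$$

Set $W=q+\kappa B$, with $\kappa=\kappa_0(1-p)$ and $\kappa_0$ small. Then $\kappa m/2\le W\le Cm$, and
$$LW\le C\omega-\frac{\kappa\nu}{40}v+C\kappa m\,1_{\{q>\delta_0m\}}.$$
On $\{q>\delta_0m\}$, we have $|DW|\ge q/2-C\omega-C\kappa q\ge q/4$. Finally,
$$L(W^p/p)=W^{p-1}\Big(LW-\frac{1-p}2\frac{|DW|^2}W\Big).$$
For $\kappa_0$ small, the last term absorbs the indicator term. ∎

**Lemma 7.** *Let $p$ be as in A.1 and let $\Lambda$ be a constant matrix. Put $\zeta=\Lambda z\in\mathbb R^n$, $u=(q^2+|\zeta|^2)^{1/2}$, $h=h_p(q,\zeta)$ and $P=I-\ell\ell^T$. Consider any set on which*
$$|\Lambda M-P|+|M\ell|+|\ell^T\zeta|/m=O'(R^{-1/2}),\qquad m=O'(u).$$
*On this set,*
$$\left|Lh-\frac{p\epsilon h}{u^2}\Big(\frac{K_n(p)}\pi|s||\zeta|-s^T\zeta\Big)\right|\le C_p\theta\epsilon m\,u^{p-1}+o(vm^{p-1}).$$

*Proof.* Lemma 5 and (6) give
$$Dq=q\ell^T+O'(\epsilon m\log R),\qquad D\zeta=-yP+O'(R^{-1/2}q+\omega).$$
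Both are $O'(q)$, and $y^2=q^2+O'(\epsilon qm\log R)$. By (7),
$$|Dq|^2=q^2+o(vm),\qquad D\zeta\,Dq^T=o(vm),\qquad D\zeta\,D\zeta^T=q^2P+o(vm).$$
Derivatives of $h_p$ of order $i\le3$ are $O'(m^{p-i})$. Apply (3) at $(q,P\zeta)$, which is within $O'(R^{-1/2}m)$ of $(q,\zeta)$. It follows that the second-order part of $Lh$ is $o(vm^{p-1})$.

For the first-order part, note that $\ell^Ts=z^TM\ell=O'(R^{-1/2}m)$. Hence
$$L\zeta=-\epsilon s+o(v),\qquad\pi Lq=\omega\,\frac{y^2+\epsilon^2|s|^2}{y^2+\omega^2}+o(v).$$
The main term of $\pi Lq$ lies between $\epsilon^2|s|^2/\omega$ and $\omega$. It therefore differs from $\epsilon|s|$ by at most $\omega-\epsilon|s|\le\epsilon|y|+\theta\epsilon m$. Up to the error stated in the lemma,
$$Lh=\epsilon\left(\pi^{-1}|s|\,\partial_qh-s^T\nabla_\zeta h\right).$$

By (2), the functions $\partial_qh-pK_n(p)|\zeta|h/u^2$ and $\nabla_\zeta h-p\zeta h/u^2$ vanish at $q=0$. They are homogeneous of degree $p-1$ and Lipschitz on the unit half-sphere. Thus they are bounded by $C_pqu^{p-2}$. Substitution adds an error $O'(\epsilon qm^{p-1})=o(vm^{p-1})$. ∎

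**Lemma 8.** *For every $H$, there are $t_1\le T/2$ and $R_1\ge H$ such that*
$$\mathbb P\big(|x_{t_1}-R_1\ell_0|<1,\ |y_{t_1}|>H|z_{t_1}|\big)>0.$$

*Proof.* Let $\mathcal C$ be the subspace of vectors $c$ for which $c^T\phi$ is constant.

*Step 1: the weights leave $\mathcal C$.* Suppose that $c_t\in\mathcal C$ almost surely for all $t\le T/4$. Then $\dot c_t=\alpha_t\phi_t(r_t-\gamma V_t)$. If $\phi(x)\in\mathcal C$, then $\nabla|\phi|^2(x)=0$, which happens only on a null set. Since $x_t$ has a positive density for $t>0$, we get $r_t=\gamma V_t$ for almost every $t$. Thus $c_t=c_0$ and $r=\gamma V_0$ almost everywhere, contrary to Assumption 3.

Hence, for some $t_0\le T/4$, the support of $(x_{t_0},c_{t_0})$ contains a point $(\bar x,\bar c)$ with $\bar c\notin\mathcal C$.

*Step 2: transport along the ray.* Freeze $\alpha=\alpha_{t_0}$. Transport vectors along piecewise smooth paths by
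$$\dot c=\alpha\phi\,c^TJ\dot x.\tag{15}$$
On the ray $x=R\ell_0$, let primes denote derivatives in $R$. Since $e$ is smooth in $1/R$, we have $|e'|=O(R^{-2})$. Equation (15) gives
$$a'=\alpha\rho\rho'a+(1+1/\epsilon)z^Te',\qquad|z|'\le|a||e'|.$$
For large $R$, nonzero vectors in the cone $|z|\le|a|$ therefore satisfy
$$|a|'\ge\frac{3|a|}{2\epsilon R}>|z|',\qquad\Big(\frac{|z|}{|y|}\Big)'\le\frac1{\epsilon R}\Big(\frac CR-\frac{|z|}{|y|}\Big).$$
Such a vector remains in the cone, becomes unbounded, and satisfies $|z|/|y|\to0$. A vector that stays outside the cone satisfies $|z|'\le CR^{-2}|z|$ and remains bounded.

*Step 3: every vector outside $\mathcal C$ can reach the cone.* Consider paths that start at $x$ and eventually follow the ray to infinity. Let $\mathcal U(x)$ be the subspace of vectors whose transport is bounded along all these paths. Transport is reversible, so transport from $x$ to $x'$ maps $\mathcal U(x)$ onto $\mathcal U(x')$.

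In particular, $\mathcal U(x)$ is invariant under transport around small coordinate squares, and hence under the curvature of (15). With $J_i=\partial_i\phi$ and $A_i=\alpha\phi J_i^T$, the curvature is
$$\partial_iA_j-\partial_jA_i+A_jA_i-A_iA_j=\alpha(I-\alpha\phi\phi^T)(J_iJ_j^T-J_jJ_i^T).$$
Consequently, if $c\in\mathcal U(x)$ and $g=J^Tc\ne0$, then for every unit vector $\xi\perp g$,
$$c_\xi:=\frac{(I-\alpha\phi\phi^T)J\xi}{|\nabla\rho|}=(1-1/\epsilon)(\ell^T\xi)e+M\xi\in\mathcal U(x).$$

Fix a distant point on the ray. By Step 2, all nonzero vectors in $\mathcal U$ at that point satisfy $|a|<|z|$. By continuity, the same holds in a neighborhood.

Suppose that a vector $g\ne0$ as above exists at a point of this neighborhood. Applying the inequality to $c_\xi$ gives $|\ell^T\xi|=O(\epsilon)$ for all unit $\xi\perp g$. Thus every nonzero element of $J^T\mathcal U(x)$ makes an angle $O(\epsilon)$ with $\mathbb R\ell$. The vector
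$$g'=J^Tc_\xi/|\nabla\rho|=(e^Tc_\xi)\ell+M^TM\xi$$
belongs to $J^T\mathcal U(x)$ and is $O(1)$. Hence $\xi^Tg'=O(\epsilon)$. But also $\xi^Tg'=|M\xi|^2+O(\epsilon)\ge\sigma/2$, a contradiction.

So $J^T\mathcal U=0$ on the neighborhood. By (15), vectors of $\mathcal U$ are unchanged by transport within it. For each such vector, the polynomial $c^T\phi$ has zero gradient on an open set, so $c\in\mathcal C$. Transport fixes $\mathcal C$ pointwise, and hence $\mathcal U(x)\subset\mathcal C$ for every $x$.

*Step 4: from paths to probability.* Since $\bar c\notin\mathcal U(\bar x)$, there is a path $\Gamma:[0,1]\to\mathbb R^n$ from $\bar x$ to $R_1\ell_0$, with $R_1\ge H$, that transports $\bar c$ into the open set $\{|y|>H|z|\}$.

Give $w$ the deterministic drift $\tau^{-1}\dot\Gamma((t-t_0)/\tau)$ on $[t_0,t_0+\tau]$. This is an equivalent change of measure. After rescaling time to $[0,1]$, the pair $(x,c)$ solves $\dot x=\dot\Gamma$ and (15), with perturbations. On bounded sets, the added drift is $O'(\tau)$ and the noise coefficient is $O'(\sqrt\tau)$.

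By localization and the Doob and Gronwall inequalities, the endpoint converges in probability to the transported endpoint as $\tau\to0$ and the starting point tends to $(\bar x,\bar c)$. Every neighborhood of $(\bar x,\bar c)$ has positive probability at time $t_0$. Taking $t_1=t_0+\tau$ with $\tau$ small proves the lemma. ∎
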